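# Anchored Quantum Process Tomography: The Fast Rate without the Onset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a channel of Choi rank $r$ whose Choi state has dimension $D$ and smallest nonzero eigenvalue $\lambda$. Afham, Sen and Tomamichel showed that non-adaptive tomography of the Choi state reaches Choi infidelity $\varepsilon$ from about $rD/(\lambda\varepsilon)$ channel uses, once an onset of about $D/\lambda^2$ uses has been passed. We obtain the same rate for the *worst-case* infidelity and with *no onset*, up to a factor polylogarithmic in $r$. Our protocol superposes the maximally entangled input with random *anchor* inputs, which serve as an interferometric reference. It is non-adaptive and single-copy, measures with the uniform POVM, and needs a rank bound but not $\lambda$.

We also prove matching lower bounds. Up to the same factor, they determine the non-adaptive single-copy complexity in worst-case infidelity and in diamond distance as a function of the dimensions, $r$, $\lambda$ and $\varepsilon$. They hold when the output dimension is at least $8$, $r$ is at least seven times the minimal Choi rank, and $r\lambda$ and $\varepsilon$ are below a universal constant. Finally, for $d$-dimensional channels with $r=10$ and $\lambda=d^{-3/4}$, at small constant accuracy, the optimal cost is $\Theta(d^{11/4})$, while every non-adaptive single-copy protocol that measures Choi states needs $\Omega(d^3)$. In this model, lifting state tomography to process tomography is polynomially suboptimal.

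## 1 Introduction

Quantum process tomography (QPT) asks for a classical description of an unknown channel $\Phi$ from a system $\mathsf A$ to a system $\mathsf B$, of dimensions $d_A$ and $d_B$. The standard route is to *lift* quantum state tomography (QST). One estimates the Choi state, of dimension $D=d_Ad_B$, and then restores trace preservation (TP). We study the *non-adaptive single-copy* model, in which every experiment uses the channel once and all experiments are fixed in advance.

**The onset.** Afham, Sen and Tomamichel [AST26] showed that the spectrum of the Choi state matters in this model. With the uniform POVM, their Fidelity Projected Least Squares (FPLS) protocol reaches Choi infidelity $\varepsilon<2/d_A$ at the *fast rate*
$$N=O\!\left(\frac{rD\log D}{\lambda\varepsilon}\right),\qquad\text{provided }\varepsilon\le r\lambda/3. \tag{1}$$
The proviso comes from an onset. The eigenvalue $\lambda$ emerges from the least-squares noise only after about $D/\lambda^2$ uses.

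Moreover, Choi fidelity is an average over inputs, and converting it to a worst-case guarantee costs a factor $d_A$ in general. Three questions arise. Does the fast rate survive in the worst case? Is its dependence on $\lambda$ necessary? Is the onset a feature of the problem, or of lifting?

**The fast rate at every accuracy.** Let $k=\min\{r,d_B\}$. We show that the optimal numbers of uses for worst-case infidelity $\varepsilon$ and for diamond error $\varepsilon$ are
$$\mathcal N_F=\frac{rD}{\varepsilon}\min\Big\{\frac1\lambda,\frac{kd_A}{\varepsilon}\Big\}\quad\text{and}\quad \mathcal N_\diamond=\frac{rD}{\varepsilon^2}\min\Big\{\frac1\lambda,\,kd_A\Big\}. \tag{2}$$
The upper bounds hold for all parameters, up to a factor polylogarithmic in $r$. The bound $O(rD/(\lambda\varepsilon))$ holds without that factor when $\varepsilon\le d_A\lambda$. The lower bounds need $d_B\ge8$, $r\ge7\lceil d_A/d_B\rceil$, and small $r\lambda$ and $\varepsilon$.

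The idea is to spend a constant part of the input amplitude on a few random inputs, the same ones in every shot. The weak Kraus operators become visible on these *anchors* long before they are visible in the Choi state. Interference between the anchor branch and the maximally entangled branch is then *linear* in the unknown Kraus operators, with coefficients that have already been learned. This is the role of a reference beam in holography.

**The price of lifting.** The learning problem is invariant under unitaries on $\mathsf A$, so one might expect the maximally entangled input to be optimal. It is not. Take $d_A=d_B=d$, $r=10$, $\lambda=d^{-3/4}$ and small constant $\varepsilon$. Every non-adaptive single-copy measurement of Choi states then loses a factor $d^{1/4}$ against (2), whatever the post-processing. For the uniform POVM the loss is $d^{1/2}$ at $\lambda=d^{-1/2}$.

| Protocol | Loss | Channel uses | Range | Exact rank from |
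|---|---|---|---|---|
| FPLS [AST26] | Choi infidelity | $rD\log D/(\lambda\varepsilon)$ | $\varepsilon\lesssim\min\{r\lambda,1/d_A\}$ | $D\log D/\lambda^2$ |
| [CO26] | diamond | $r^2D/\varepsilon^2$ | $\lambda\gtrsim1/r$ | — |
| Algorithm 1 | worst-case infidelity | $rD/(\lambda\varepsilon)$ | $\varepsilon\le d_A\lambda$ | $rd_B/\lambda^2$ |
| Algorithm 2 | worst-case infidelity | $rD/(\lambda\varepsilon)$ | all $\varepsilon$ | $(r+d_B)/\lambda^2$ |

*Table 1. Non-adaptive single-copy upper bounds with the uniform POVM, at constant confidence. The last row omits a factor polylogarithmic in $r$.*

**Related works.** Projected least squares was developed for states in [GKKT20] and for channels in [SKKG22]. Without a rank bound, single-copy QPT in diamond distance costs $\Theta(D^3/\varepsilon^2)$, with or without adaptivity [Ouf23, BGM26]. Collective measurements need only $O(rD/\varepsilon^2)$ uses [MB25, CGOYZ26]. For states, adaptivity improves the rate in infidelity [CHLLS23].

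The closest work is by Chen and Oufkir [CO26]. They prove that $\Theta(r^2D/\varepsilon^2)$ is the non-adaptive diamond complexity when $\lambda=\Omega(1/r)$, and that adaptive inputs achieve $O(r^2D\log(2d_A)/\varepsilon^2)$ for every spectrum. Their non-adaptive rate is the well-conditioned endpoint of (2). Comparing (2) with their adaptive bound shows that, up to logarithms, giving up adaptivity costs a factor $1/(r\lambda)$, until this factor saturates at $kd_A/r$.

**Novelty relative to prior uses of Nyström estimators.** Our estimator is a Nyström approximation [WS01], followed by the partial normalization studied in [AT26, AST26]. A Nyström form also appears in the adaptive protocol of [CO26]. Our column selection adapts ridge leverage score sampling [AM15, MM17], with the halving of the ridge used in [KLMMS14].

The general lower bound follows the Fano strategy of [HHJWY17, Ouf23, CO26]. The bound for lifted protocols uses the second-moment method for spiked matrices [PWBM18]. The new ingredients are the anchored input, a column selection that tolerates tomographic noise, and hard channels with a prescribed spectral gap.

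**Organization.** Section 2 fixes notation. Section 3 states the main theorem and the two algorithms, and Section 4 states the lower bounds. Appendices A and B prove the upper and lower bounds.

## 2 Notation and preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Inequalities between Hermitian matrices refer to the semidefinite order. The letters $c,C$ denote positive universal constants that may change between occurrences.

The Choi matrix of $\Phi$ is $J=\sum_{a,a'}|a\rangle\langle a'|\otimes\Phi(|a\rangle\langle a'|)$. Thus $\mathrm{Tr}_{\mathsf B}J=I$, and the Choi state is $J/d_A$. For an integer $r\in[d_A/d_B,D]$ and $0\le\lambda\le1/r$, let $\mathcal C(r,\lambda)$ be the set of channels whose Choi state has rank at most $r$ and no eigenvalue in $(0,\lambda)$. For such a channel, of rank $r'\le r$, we write
$$J=KK^\dagger,\quad K\in\mathbb C^{D\times r'},\qquad \Sigma:=K^\dagger K\ge\mu I,\quad \mu:=d_A\lambda,\qquad k:=\min\{r,d_B\}.$$

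The fidelity is $\mathrm F(P,Q)=\|P^{1/2}Q^{1/2}\|_1$, and the Bures distance is $(\mathrm{Tr}[P+Q]-2\mathrm F(P,Q))^{1/2}$. The *worst-case fidelity* $\mathrm F_{\min}(\Phi,\Psi)$ is the least fidelity between the outputs of $\mathrm{Id}\otimes\Phi$ and $\mathrm{Id}\otimes\Psi$ on a common input. The Fuchs–van de Graaf inequalities [Wat18] give
$$1-\mathrm F_{\min}(\Phi,\Psi)\le\tfrac12\|\Phi-\Psi\|_\diamond\le\sqrt{2(1-\mathrm F_{\min}(\Phi,\Psi))}. \tag{3}$$

Rearranging the entries of a matrix $L$ with $D$ rows gives a Stinespring operator $V_L$ on $\mathsf A$. Put
$$\|L\|_{\rm St}:=\|V_L\|=\|\mathrm{Tr}_{\mathsf B}LL^\dagger\|^{1/2}.$$
The map with Choi matrix $LL'^\dagger$ is $\mathrm{Tr}_{\rm env}[V_L\,\cdot\,V_{L'}^\dagger]$. Identifying maps with their Choi matrices, we therefore have
$$\|LL'^\dagger\|_\diamond\le\|L\|_{\rm St}\|L'\|_{\rm St},\qquad \|LT\|_{\rm St}\le\|L\|_{\rm St}\|T\|,\qquad \|L\|_{\rm St}^2\le\min\{\operatorname{rank}L,d_B\}\|L\|^2. \tag{4}$$
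If $LL^\dagger$ and $L'L'^\dagger$ are channels, Uhlmann's theorem gives $1-\mathrm F_{\min}\le\frac12\|L-L'\|_{\rm St}^2$.

A *non-adaptive single-copy protocol* chooses $N$ input states and $N$ POVMs before seeing any outcome, possibly at random and with arbitrary reference systems. It returns a channel. We write $N_F$, $N_\diamond$ and $N_{\rm Choi}$ for the least $N$ that achieves worst-case infidelity, diamond error, or Choi infidelity at most $\varepsilon$, with probability at least $2/3$, for every channel in $\mathcal C(r,\lambda)$.

## 3 Anchored QPT algorithms

We first state the main result, and then build the protocols behind it.

**Theorem 1 (Non-adaptive complexity).** Let $0<\varepsilon<1$, and let $\mathcal N_F,\mathcal N_\diamond$ be as in (2).

1. *Achievability.* $N_F\le C\log^{14}(2r)\,\mathcal N_F$ and $N_\diamond\le C\log^{14}(2r)\,\mathcal N_\diamond$.
2. *No logarithms.* If $\varepsilon\le d_A\lambda$, then $N_F\le CrD/(\lambda\varepsilon)$. If $\varepsilon^2\le d_A\lambda$, then $N_\diamond\le CrD/(\lambda\varepsilon^2)$.
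3. *Optimality.* If $d_B\ge8$, $r\ge7\lceil d_A/d_B\rceil$, $\lambda\le c/r$ and $\varepsilon\le c$, then $N_F\ge c\,\mathcal N_F$ and $N_\diamond\ge c\,\mathcal N_\diamond$.

*Proof.* Part 1 follows from Theorem 4 and (3), and part 2 from Theorem 3 and (3). Part 3 is contained in Theorem 5. ∎

Both algorithms end with the partial normalization, which is also stable in the worst-case metrics.

**Lemma 2 (TP regularization).** Let $R=\mathrm{Tr}_{\mathsf B}LL^\dagger$ and $\xi<1$. In either case below $R>0$, so $\tilde L=(R^{-1/2}\otimes I)L$ defines a channel $\hat\Phi$ with Choi matrix $\tilde L\tilde L^\dagger$.

1. If $\|L-K\|_{\rm St}\le\xi$, then $1-\mathrm F_{\min}(\Phi,\hat\Phi)\le2\xi^2$.
2. If $\|LL^\dagger-J\|_\diamond\le\xi$, then $\|\Phi-\hat\Phi\|_\diamond\le4\xi$.

*Proof.* In case 1 the singular values of $V_L$ are within $\xi$ of $1$. In case 2, $\|R-I\|\le\xi$. In both cases $R>0$ and $\|\tilde L-L\|_{\rm St}=\|I-R^{1/2}\|\le\xi$. Case 1 follows from $\|\tilde L-K\|_{\rm St}\le2\xi$. In case 2, (4) gives $\|\tilde L\tilde L^\dagger-LL^\dagger\|_\diamond\le\xi(2+\xi)$. ∎

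**Anchored inputs.** An *anchor* is a uniformly random vector $g_j\in\{\pm1\}^{d_A}$ with a weight $w_j$. Anchors are drawn independently, and $\sum_jw_j\le1$. We give the reference system one extra basis vector $|j\rangle$ per anchor and prepare
$$z^{-1/2}\Big(\sum_{a=1}^{d_A}|a\rangle|a\rangle+\sum_j\sqrt{w_j}\,|j\rangle|g_j\rangle\Big),\qquad z=d_A\Big(1+\sum_jw_j\Big)\le2d_A. \tag{5}$$
Applying $\Phi$ to the second register produces $\bar K\bar K^\dagger/z$. Here $\bar K$ stacks $K$ on top of the *anchor blocks*
$$K_j=\sqrt{w_j}\,(g_j^{\mathsf T}\otimes I_{\mathsf B})K\in\mathbb C^{d_B\times r'},\qquad \mathbb E\,K_j^\dagger K_j=w_j\Sigma .$$

A *batch* measures $N_0$ copies of this state, of dimension $D'$ say, with the uniform POVM. From the outcome vectors $v_i$ it forms the unbiased least-squares estimate
$$Y=\frac z{N_0}\sum_i\big((D'+1)v_iv_i^\dagger-I\big)$$
of $\bar K\bar K^\dagger$. Its noise scale is $\sigma:=C_0d_A/\sqrt{N_0}$, with $C_0$ the constant of Lemma 7.

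A *sketch* is an isometry $X$ whose range lies in the anchor blocks. We write $Y_{XX}=X^\dagger YX$. We write $Y_{\circ X}$ for the rows of $YX$ that belong to $K$, and $Y_{jX}$ for those that belong to $K_j$. The diagonal block of anchor $j$ is $Y_{jj}$.

Below, $C_1$ is a sufficiently large integer constant. If a required inverse does not exist, the algorithms return a fixed channel of minimal rank.

### 3.1 Anchors at one scale

> **Algorithm 1 (Anchored QPT, one scale).** *Input:* $N$ and a rank bound $r$.
>
> 1. *Measure.* Draw $m=C_1r$ anchors of weight $1/m$. Collect two batches of size $\lfloor N/2\rfloor$.
> 2. *Sketch.* Let $X$ consist of the top $r$ eigenvectors of the first estimate $Y$, compressed to the anchor blocks. Set $\eta=2\sigma\sqrt{md_B}$.
> 3. *Nyström estimate.* Using the last batch, let $P$ be the spectral projector of $Y_{XX}$ on $(\eta,\infty)$. Set $\hat r=\operatorname{rank}P$ and $\hat K=Y_{\circ X}P\,Y_{XX}^{-1/2}$, with the inverse root taken on the range of $P$.
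> 4. *TP regularization.* Return $\hat r$ and the partial normalization $\hat\Phi$ of $\hat K\hat K^\dagger$.

**Theorem 3 (One scale).** Let $\Phi\in\mathcal C(r,\lambda)$ and $N\ge Crd_B/\lambda^2$. With probability at least $2/3$, Algorithm 1 returns the exact Choi rank and
$$1-\mathrm F_{\min}(\Phi,\hat\Phi)\le\frac{CrD}{\lambda N}.$$

### 3.2 Anchors at many scales

Algorithm 1 lowers the onset from $d_Ad_B/\lambda^2$ to $rd_B/\lambda^2$. To remove it, we examine the anchors one at a time and keep only those output directions that the current sketch fails to explain. Set
$$\ell=\lceil C_1\log(2r)\rceil,\quad m=48r\ell,\quad\theta=\frac1{136\ell^2},\quad n=\frac{12r\ell^3}{\theta},\quad\Delta=\sigma\sqrt{n+d_B},\quad\eta=\frac{4\Delta}\theta,\quad\eta_t=2^{\ell-t}\eta. \tag{6}$$

> **Algorithm 2 (Anchored QPT, many scales).** *Input:* $N$ and a rank bound $r$.
>
> 1. *Measure.* Draw $\ell$ groups of $m$ anchors. The $j$-th anchor of each group has weight $1/(j\ell^2)$. Collect $\ell+1$ batches of size $\lfloor N/(\ell+1)\rfloor$. Batch $t\le\ell$ uses groups $1,\dots,t$, and the last batch uses all groups.
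> 2. *Initial sketch.* Let $X$ consist of the top $r$ eigenvectors of the first estimate, compressed to the anchor blocks.
> 3. *Refinement.* For $t=1,\dots,\ell-1$, use batch $t+1$ to compute
> $$\hat R_j=Y_{jj}-Y_{jX}(Y_{XX}+\eta_t)^{-1}Y_{jX}^\dagger$$
> for every anchor $j$ of group $t+1$. Let $P_j$ be the spectral projector of $\hat R_j$ on $(\theta\eta_t/2,\infty)$. Append to $X$ orthonormal bases of all the spaces $|j\rangle\otimes\operatorname{ran}P_j$.
> 4. Perform steps 3 and 4 of Algorithm 1, with $\eta$ from (6).

Only step 1 uses the channel, so the protocol is non-adaptive. Both algorithms take $\mathrm{poly}(N,D)$ arithmetic operations and return a channel of Choi rank at most $r$.

**Theorem 4 (Many scales).** Let $\Phi\in\mathcal C(r,\lambda)$, and suppose that $N_*:=N/(C\log^{14}(2r))\ge rd_B$. With probability at least $2/3$, Algorithm 2 satisfies
$$1-\mathrm F_{\min}(\Phi,\hat\Phi)\le\frac{rD}{\lambda N_*}\quad\text{and}\quad\|\Phi-\hat\Phi\|_\diamond\le\sqrt{\frac{rkd_AD}{N_*}}.$$
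On the same event, $\hat r$ is the exact Choi rank if $N_*\ge(r+d_B)/\lambda^2$.

For $N_*<rd_B$ both right-hand sides exceed $1$, so the hypothesis is not an onset.

**The role of each component.** *Anchors* move the detection of weak Kraus operators into a space whose dimension does not involve $d_A$.

*Harmonic weights* cover different kinds of channel at once. If the Kraus operators have different outputs, one heavy anchor separates them. If they share a single output, about $r$ light anchors are needed.

*Refinement* works with matrices of side $n+d_B$ rather than $md_B$. This lowers the onset to the point where the two branches of $\mathcal N_F$ meet. Before that point, the diamond bound of Theorem 4 already implies the fast rate.

## 4 Lower bounds

### 4.1 Arbitrary non-adaptive protocols

**Theorem 5 (The dependence on $\lambda$ is necessary).** If $d_B\ge8$, $r\ge7\lceil d_A/d_B\rceil$, $\lambda\le c/r$ and $\varepsilon\le c$, then
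$$N_F\ge c\,\mathcal N_F,\qquad N_\diamond\ge c\,\mathcal N_\diamond,\qquad N_{\rm Choi}\ge c\,\frac{rD}\varepsilon\min\Big\{\frac1\lambda,\frac r\varepsilon\Big\}.$$

In this range, the third bound shows that the slow and fast rates of [AST26] with the uniform POVM are optimal for Choi infidelity, up to $\log D$.

### 4.2 Lifted protocols

Call a non-adaptive single-copy protocol *lifted* if every input is maximally entangled, so that it measures copies of the Choi state. Its POVMs and post-processing are arbitrary. This covers FPLS with any measurement. It also covers prepare-and-measure schemes that draw each input afresh from an ensemble with maximally mixed average.

**Theorem 6 (The price of lifting).** Let $d_A=d_B=d\ge C$ and $0<\varepsilon,\lambda\le c$. A lifted protocol that achieves worst-case infidelity $\varepsilon$, or diamond error $\varepsilon$, on $\mathcal C(10,\lambda)$ with probability $2/3$ needs
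$$N\ge c\min\{d^3/\varepsilon^2,\ d^{3/2}/\lambda^2\}.$$
If it measures with the uniform POVM, it needs $N\ge c\min\{d^3/\varepsilon^2,\ d^2/\lambda^2\}$.

Fix a small $\varepsilon$. At $\lambda=d^{-3/4}$, lifted protocols need $\Omega(d^3)$ uses, while Theorem 1 gives $\Theta(d^{11/4})$. At $\lambda=d^{-1/2}$, lifting with the uniform POVM needs $\Omega(d^3)$ against $\Theta(d^{5/2})$.

The hard channel has a weak Kraus operator made of two parts. One part acts on a single hidden input and carries the worst-case error. The other is spread over many inputs and creates the spectral gap. Anchors detect the spread part and use it as a reference for the first. A lifted protocol with too few copies cannot exploit it.

## 5 Conclusion

Under the hypotheses of Theorem 1, the rates (2) describe non-adaptive single-copy QPT in worst-case infidelity and in diamond distance. The factor $1/\lambda$ in the fast rate belongs to the problem. The onset can be removed by changing the input state.

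Several points remain open. We have not optimized the power of $\log r$, and we do not know whether any is needed. Theorem 5 does not cover ranks close to the minimum, or $d_B<8$. We do not know whether $d^{3/2}$ in Theorem 6 can be raised to $d^2$ for all POVMs. Our upper bounds are proved for the uniform POVM, not for local Pauli measurements, and we report no numerical experiments.

## A Analysis of the anchored estimator

The proof has four steps.

1. A block of the least-squares estimate has noise governed by its own size (A.1).
2. A sketch that sees every large Kraus direction gives a worst-case guarantee (A.2).
3. A fresh group of anchors supplies the directions that a sketch is missing (A.3).
4. Combining these proves Theorems 3 and 4 (A.4).

Both appendices use the scalar Bernstein inequality for subexponential variables, and $1/4$-nets of size $9^{2u}$ on the unit sphere of $\mathbb C^u$ [Ver18]. They also use the following three results.

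**(T1) Haar concentration** [Mec19, Theorems 5.16 and 5.17]. Let $V$ be a Haar-random isometry into $\mathbb C^u$. Then $\operatorname{Var}f(V)\le(C/u)\,\mathbb E\|\nabla f\|_2^2$. If $f$ is $1$-Lipschitz in Frobenius norm, then $\Pr[f-\mathbb Ef\ge t]\le e^{-cut^2}$.

**(T2) Hanson–Wright** [Ver18, Ada15]. Let $y$ be a vector of independent signs, with $\varsigma=1$. Alternatively, let $y$ be a centered vector whose $1$-Lipschitz functions deviate from their means with tails $2e^{-ct^2/\varsigma}$. For Hermitian $H$ with $\varsigma\|H\|\le c$, and any vector $h$,
$$\log\mathbb E\exp\big(y^\dagger Hy-\mathbb E\,y^\dagger Hy+2\operatorname{Re}h^\dagger y\big)\le C\big(\varsigma^2\|H\|_2^2+\varsigma\|h\|^2\big).$$
This is the moment-generating form of the inequality, with the linear term added by Cauchy–Schwarz. In particular, a nonnegative quadratic form in signs with mean at most $1$ has bounded subexponential norm.

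**(T3) Matrix Bernstein** [Tro15]. Let $Z_j$ be independent centered Hermitian matrices of side at most $r$, with $\|Z_j\|\le a$ and $\|\sum_j\mathbb EZ_j^2\|\le v$. Then $\sum_jZ_j\ge-t$ except with probability $r\exp(-t^2/(2v+2at/3))$.

### A.1 The least-squares estimate

**Lemma 7 (Local noise).** Fix the anchors and two isometries $U_1,U_2$. Rearrange the entries of $U_1^\dagger(Y-\bar K\bar K^\dagger)U_2$ in a fixed way into a matrix $E$ with both sides at most $u$, where $1\le u\le N_0$. For a universal $C_0$, we have $\|E\|\le\sigma\sqrt u$ except with probability $e^{-u}$.

*Proof.* For unit vectors $x,y$ we can write $\operatorname{Re}x^\dagger Ey=\mathrm{Tr}[H(Y-\bar K\bar K^\dagger)]$ with $H$ Hermitian and $\|H\|_2\le1$. Since $Y-\bar K\bar K^\dagger$ is traceless, we may take $H$ traceless. The quantity is then $z$ times the centered average of the variables $(D'+1)v_i^\dagger Hv_i$.

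For a uniform unit vector $v$, this variable has bounded subexponential norm by (T1) and (T2). The true outcome has density $D'v^\dagger\rho v$, where $\rho=\bar K\bar K^\dagger/z$. The density has $L^2$ norm at most $\sqrt2$, so Cauchy–Schwarz transfers the moment bounds to the true law.

Bernstein's inequality now gives deviation at most $Cz\sqrt{u/N_0}$ except with probability $e^{-10u}$. A union bound over at most $9^{4u}$ pairs of net points finishes the proof. ∎

### A.2 From a sketch to a channel

For a sketch $X$, put $S=X^\dagger\bar K$ and $\Sigma_X=S^\dagger S$. The last batch provides
$$M:=Y_{XX}=SS^\dagger+E_0,\qquad Y_{\circ X}=KS^\dagger+E_1 .$$

**Lemma 8 (Nyström estimate).** Suppose that
$$\Sigma_X+\eta\ge\Sigma/\kappa,\qquad\|E_0\|\le\Delta_0\le\eta/2,\qquad\|E_1\|_{\rm St}\le\Delta_1 .$$

1. *Slow bound.* $\|\hat K\hat K^\dagger-J\|_\diamond\le C(\kappa k\eta+\Delta_1^2/\eta)$.
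2. *Fast bound.* If $\mu\ge5\kappa\eta$, then $\hat r=r'$, and $\hat K\hat K^\dagger=K'K'^\dagger$ for a matrix $K'$ with
$$\|K'-K\|_{\rm St}^2\le C\kappa(\kappa k\Delta_0^2+\Delta_1^2)/\mu .$$

*Proof.* Weyl's inequality gives $\operatorname{rank}P\le r'$. The eigenvalues of $M$ outside $P$ lie in $[-\eta/2,\eta]$. Hence
$$\|MP-SS^\dagger\|\le\tfrac32\eta,\qquad\|(I-P)S\|^2\le\tfrac32\eta,\qquad\|S^\dagger PM^{-1/2}\|^2\le\tfrac32. \tag{7}$$

(1) Write $K=K_0+ZS$, where
$$K_0=\eta K(\Sigma_X+\eta)^{-1},\qquad Z=K(\Sigma_X+\eta)^{-1}S^\dagger.$$
The first hypothesis says that $\|K(\Sigma_X+\eta)^{-1/2}\|^2\le\kappa$. By (4), $\|K_0\|_{\rm St}^2\le\kappa k\eta$ and $\|Z\|_{\rm St}^2\le\kappa k$.

Let $\beta=\sqrt{\kappa k\eta}+\Delta_1/\sqrt\eta$ and $E_2=E_1-ZE_0$. Then $\|E_2\|_{\rm St}\le\beta\sqrt\eta$ and $Y_{\circ X}=ZM+K_0S^\dagger+E_2$. By (7), the matrix $L=(K_0S^\dagger+E_2)PM^{-1/2}$ satisfies $\|L\|_{\rm St}\le3\beta$. Expanding both Choi matrices gives
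$$\hat K\hat K^\dagger-J=Z(MP-SS^\dagger)Z^\dagger+\big[ZPE_2^\dagger-Z(I-P)SK_0^\dagger+\text{h.c.}\big]+LL^\dagger-K_0K_0^\dagger .$$
By (4) and (7), each term has diamond norm at most $C\beta^2$.

(2) By (7) and $\mu\ge5\kappa\eta$,
$$S^\dagger PS\ge\Sigma_X-\tfrac32\eta\ge\Sigma/\kappa-\tfrac52\eta\ge\Sigma/(2\kappa).$$
Thus $\operatorname{rank}P=r'$. Let $U$ be an isometry onto the range of $P$, and put $T=U^\dagger S$. Then $T$ is invertible, $\|T^{-1}\|^2\le2\kappa/\mu$, and $\|KT^{-1}\|_{\rm St}^2\le2\kappa k$.

Set $H=T^{-1}U^\dagger E_0U(T^\dagger)^{-1}$, so that $\|H\|\le1/5$ and $U^\dagger MU=T(I+H)T^\dagger$. Since $Y_{\circ X}U=KT^\dagger+E_1U$, we have $\hat K\hat K^\dagger=K'K'^\dagger$ with
$$K'=\big(K+E_1U(T^\dagger)^{-1}\big)(I+H)^{-1/2}.$$
Finally, $(I+H)^{-1/2}-I=Hf(H)$ with $\|f(H)\|\le1$. Therefore
$$\|K'-K\|_{\rm St}\le\|KH\|_{\rm St}+2\Delta_1\|T^{-1}\|\le\big(\sqrt{2\kappa k}\,\Delta_0+2\Delta_1\big)\sqrt{2\kappa/\mu}.\qquad∎$$

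### A.3 Sampling with harmonic weights

We use the parameters (6). For large $C_1$ we have $\ell\ge16$, $\sum_{j\le m}1/j\le\ell$ and $2^{\ell-1}\ge\sqrt m$. In particular, the weights in Algorithm 2 sum to at most $1$.

**Lemma 9 (One group of anchors).** Fix $\Gamma\ge\Sigma/\ell^2$. Draw one group of anchors and put $V_j=K_j\Gamma^{-1/2}$. Except with probability $3re^{-c\ell}$, the following hold.

1. $\sum_j\|V_j\|_2^2\le r\ell^2$.
2. *Every* family of projectors $P_j$ with $\|(I-P_j)V_j\|^2\le\theta$ satisfies
$$\sum_jK_j^\dagger P_jK_j\ge\Sigma/\ell^2-\Gamma/2 .$$

*Proof.* The matrices $\Omega_j=jV_j^\dagger V_j$ are independent and identically distributed, with mean $\bar\Omega=\Gamma^{-1/2}\Sigma\,\Gamma^{-1/2}/\ell^2\le I$. The sum in part 1 is a nonnegative quadratic form in signs with mean at most $r\ell$. Part 1 therefore follows from (T2).

For part 2 we bound each summand from below by a matrix that does not depend on $P_j$. Let $Q_j=V_j^\dagger(I-P_j)V_j$, so that $0\le Q_j\le\Omega_j/j$ and $Q_j\le\theta$. Let $\Pi$ be the spectral projector of $\Omega_j/j$ on $[0,1/\ell]$. Cauchy–Schwarz gives
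$$Q_j\le\Big(1+\frac1{16\ell}\Big)\Pi Q_j\Pi+(1+16\ell)\,\Pi^\perp Q_j\Pi^\perp\le\Big(1+\frac1{16\ell}\Big)\frac{\Omega_j}j\Pi+\frac{\Pi^\perp}{8\ell}.$$
Hence $V_j^\dagger P_jV_j\ge\varphi(\Omega_j/j)$, where $\varphi(x)=-x/(16\ell)$ for $x\le1/\ell$ and $\varphi(x)=7/(8\ell)$ otherwise.

For a scalar $x\ge0$, the number of $j\le m$ with $x/j>1/\ell$ lies between $\min\{\ell x-1,m\}$ and $\ell x$. Using $\min\{x,48r\}\ge x-x^2/(48r)$, we obtain
$$\sum_{j\le m}\varphi(x/j)\ge\frac{13}{16}x-\frac{x^2}{48r}-\frac1\ell,\qquad\sum_{j\le m}\varphi(x/j)^2\le\frac x\ell. \tag{8}$$

A nonnegative quadratic form $q$ in signs satisfies $\mathbb Eq^2\le3(\mathbb Eq)^2$. For a unit vector $y$, Cauchy–Schwarz therefore gives
$$\mathbb E\,y^\dagger\Omega_1^2y\le\mathbb E\big[\mathrm{Tr}\,\Omega_1\cdot y^\dagger\Omega_1y\big]\le3r.$$
Applying (8) to $\Omega_1$ and taking expectations yields
$$\sum_j\mathbb E\,\varphi(\Omega_j/j)\ge\bar\Omega-\tfrac5{16},\qquad\sum_j\mathbb E\,\varphi(\Omega_j/j)^2\le\tfrac1\ell .$$
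Since $|\varphi|\le1/\ell$, (T3) gives $\sum_j\varphi(\Omega_j/j)\ge\bar\Omega-\frac12$ except with probability $re^{-c\ell}$. Conjugating by $\Gamma^{1/2}$ proves part 2. ∎

### A.4 Proofs of Theorems 3 and 4

Both algorithms start in the same way. By Lemma 7, the noise on the anchor blocks of the first batch has norm at most $\sigma\sqrt{md_B}$. The signal there has rank at most $r$. By Weyl's inequality, its compression to the complement of the top $r$ eigenvectors has norm at most $2\sigma\sqrt{md_B}$. The initial sketch thus satisfies
$$\Sigma_X+2\sigma\sqrt{md_B}\ge\sum_{j\le m}K_j^\dagger K_j. \tag{9}$$

*Proof of Theorem 3.* For a unit vector $y$, the variables $m\|K_j\Sigma^{-1/2}y\|^2$ are independent, have mean $1$, and are subexponential by (T2). Bernstein's inequality and a net give $\sum_jK_j^\dagger K_j\ge\Sigma/2$ with probability $0.99$, since $m=C_1r$. By (9), the first hypothesis of Lemma 8 holds with $\kappa=2$.

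Given the anchors, the second batch is independent of $X$. The norm $\|E_1\|_{\rm St}$ is the operator norm of a $d_A\times rd_B$ rearrangement of $E_1$, and $d_A\le rd_B$. Lemma 7 therefore allows $\Delta_0=\sigma\sqrt m$ and $\Delta_1=\sigma\sqrt{md_B}$. The three uses of Lemma 7 fail with total probability at most $3e^{-m}$.

The assumption on $N$ gives $N_0\ge md_B$ and $\mu\ge10\eta$. Lemma 8(2) yields $\hat r=r'$ and
$$\|K'-K\|_{\rm St}^2\le C\sigma^2md_B/\mu\le CrD/(\lambda N).$$
If this bound is below $1$, apply Lemma 2. Otherwise the infidelity claim is trivial. ∎

*Proof of Theorem 4.* The assumption on $N_*$ makes every batch larger than $2nd_B$, which suffices for all uses of Lemma 7 below. Put $\kappa=2\ell^2$. We show by induction that, after group $t$ has been processed,
$$\Sigma_X+\eta_t\ge\Sigma/\kappa\qquad\text{and}\qquad X\text{ has at most }12\,t\,r\ell^2/\theta\text{ columns}. \tag{10}$$

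*Base case.* Lemma 9 with $\Gamma=\Sigma/\ell^2$ and $P_j=I$ gives $\sum_jK_j^\dagger K_j\ge\Sigma/\kappa$. Since $\eta_1\ge2\sigma\sqrt{md_B}$, (9) implies (10) for $t=1$.

*Inductive step.* Put $\Gamma=2(\Sigma_X+\eta_t)$, so that $\Gamma\ge\Sigma/\ell^2$. The first $t$ batches do not involve group $t+1$. Hence $\Gamma$ is independent of that group, and Lemma 9 applies to it.

Given the anchors, batch $t+1$ is independent of $X$. By Lemma 7, for every $j$ its noise on the span of $X$ and block $j$ has norm at most $\Delta\le\theta\eta_t/4$.

Without noise and with ridge $x$, the Schur complement in step 3 equals $xK_j(\Sigma_X+x)^{-1}K_j^\dagger$. Schur complements with respect to a positive definite block are monotone. Comparing with $x=\eta_t\mp\Delta$ gives
$$\eta_tV_jV_j^\dagger-\Delta\le\hat R_j\le3\eta_tV_jV_j^\dagger+\Delta,\qquad V_j=K_j\Gamma^{-1/2}.$$
The right inequality implies $P_jV_jV_j^\dagger P_j\ge(\theta/12)P_j$. By Lemma 9(1), at most $12r\ell^2/\theta$ columns are added. The left inequality implies $\|(I-P_j)V_j\|^2\le\theta$. By Lemma 9(2), the new sketch $X'$ satisfies
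$$\Sigma_{X'}\ge\Sigma_X+\tfrac12\sum_jK_j^\dagger P_jK_j\ge\Sigma_X+\tfrac12\big(\Sigma/\ell^2-\Sigma_X-\eta_t\big)\ge\Sigma/\kappa-\eta_{t+1}.$$
This proves (10).

*The last batch.* The final sketch has at most $n$ columns and satisfies $\Sigma_X+\eta\ge\Sigma/\kappa$. Lemma 7 allows $\Delta_0=\Delta$ and $\Delta_1=\sigma\sqrt{nd_B}$. All events used so far fail with total probability at most $3\ell re^{-c\ell}+(\ell m+3)e^{-m}$, which is below $1/3$ for large $C_1$. From (6),
$$\Delta_1^2\le\Delta^2\min\{n,d_B\}\le\ell k\eta^2,\qquad\eta^2\le C\ell^{10}d_A^2(r+d_B)/N. \tag{11}$$

Lemmas 8(1) and 2 give $\|\Phi-\hat\Phi\|_\diamond\le C\ell^2k\eta$. We claim that also
$$1-\mathrm F_{\min}(\Phi,\hat\Phi)\le C\ell^4k\eta^2/\mu .$$
If $\mu\ge5\kappa\eta$, this follows from Lemmas 8(2) and 2. If $\mu<5\kappa\eta$, it follows from the diamond bound and (3). In each case, if the hypothesis $\xi<1$ of Lemma 2 fails, the asserted bound is trivial.

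Inserting (11) and $k(r+d_B)\le2rd_B$ gives the two error bounds. Finally, $N_*\ge(r+d_B)/\lambda^2$ implies $\mu\ge5\kappa\eta$, and then $\hat r=r'$ by Lemma 8(2). ∎

## B Proofs of the lower bounds

Auxiliary symbols are local to this appendix. We put a prior on the channel and condition on the protocol's random seed.

A single-copy experiment has outcome probabilities $\mathrm{Tr}[T_yJ]$, where $T_y\ge0$ and $\sum_yT_y=\tau\otimes I_{\mathsf B}$ for a state $\tau$. Refining the $T_y$ into rank-one pieces can only help the protocol. We may therefore assume that experiment $i$ returns a unit vector $v$ with density
$$d_B\,v^\dagger Jv\quad\text{with respect to a fixed probability measure }\pi_i. \tag{12}$$
For a lifted protocol $\tau=I/d_A$, so $\int vv^\dagger\,d\pi_i=I/D$.

### B.1 A random background

Let $\nu=\lceil d_A/d_B\rceil$ and $b=\lfloor d_B/4\rfloor$. For $d_B\ge8$ we have $b\ge\max\{2,d_B/7\}$. Split $\mathsf B=\mathsf B_0\oplus\mathsf B_1\oplus\mathsf B_2\oplus\mathsf B_3$, with the first three summands of dimension $b$. We need two elementary facts.

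*Flat channels.* If $m\le sb'$ and $s\le mb'$, there is a channel from $\mathbb C^m$ to $\mathbb C^{b'}$ with $s$ Frobenius-orthogonal Kraus operators, each of squared Frobenius norm at least $m/(2s)$. For $s\le m$, split the input basis into $s$ nearly equal groups and embed each group isometrically. For $s>m$, assign to input $a$ a number $u_a\in\{\lfloor s/m\rfloor,\lceil s/m\rceil\}$ of operators $u_a^{-1/2}|i\rangle\langle a|$, $i\le u_a$, with $\sum_au_a=s$.

*Rearranged isometries.* Let $\tilde V$ be a fixed $u_1\times u_2$ rearrangement of a Haar isometry into $\mathbb C^u$. Each $\operatorname{Re}x^\dagger\tilde Vy$, for unit $x,y$, is centered and $1$-Lipschitz. By (T1) and a net,
$$\|\tilde V\|^2\le C(u_1+u_2)/u\quad\text{with probability at least }5/6. \tag{13}$$

**Lemma 10 (Background).** Fix $0\le R\le I/2$ on $\mathsf A$ and an integer $r_0\in[\nu,d_Ab]$. There is a random $J_0\ge0$ on $\mathsf A\otimes(\mathsf B_0\oplus\mathsf B_3)$ with $\mathrm{Tr}_{\mathsf B}J_0=I-R$, rank at most $r_0+4\nu$, and nonzero eigenvalues at least $cd_A/r_0$, that has the following property.

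Let $U=U_{\mathsf A}\otimes U_{\mathsf B}$ have Haar factors, independent of each other and of $J_0$. Let $v$ be a fixed unit vector and $x=U^\dagger v$. Then, for every fixed Hermitian $H$,
$$\mathbb E\,(d_B\,x^\dagger J_0x)^{-q}\le C_q\quad(0<q<\min\{r_0,b\}),\qquad\mathbb E\,|x^\dagger Hx|^q\le C_q\big(\|H\|_1/D\big)^q\quad(q\ge1). \tag{14}$$

*Proof.* Let $P_0$ be a Haar-random projector of rank $r_0$ on $\mathsf A\otimes\mathsf B_0$. Condition it on $\|\mathrm{Tr}_{\mathsf B}P_0\|\le C_2r_0/d_A$. By (13) and $d_A\le7r_0b$, this event has probability at least $5/6$ for a suitable constant $C_2$.

Put $J'=d_AP_0/(4C_2r_0)$. Then $R':=I-R-\mathrm{Tr}_{\mathsf B}J'\ge I/4$. Let $J''$ be the Choi matrix of a flat channel from $\mathsf A$ to $\mathsf B_3$ with $\min\{4\nu,d_A\}$ Kraus operators. The matrix
$$J_0=J'+(\sqrt{R'}\otimes I)J''(\sqrt{R'}\otimes I)$$
has the stated marginal, rank and gap.

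For the negative moments we use $J_0\ge J'$ and drop the conditioning, at the cost of a factor $6/5$. Given $x$, the variable $x^\dagger P_0x$ is $\|\Pi_{\mathsf B_0}x\|^2$ times a $\mathrm{Beta}(r_0,d_Ab-r_0)$ variable. By the Schmidt decomposition of $v$, $\|\Pi_{\mathsf B_0}x\|^2$ is a convex combination of $\mathrm{Beta}(b,d_B-b)$ variables. For integers $u\ge a>q$, a $\mathrm{Beta}(a,u-a)$ variable has $(-q)$-th moment at most $C_q(u/a)^q$. Jensen's inequality gives the first bound.

For the positive moments it suffices to treat $H=yy^\dagger$ with $\|y\|=1$, and integer $q$. The moment is at most the top eigenvalue of the state $\mathbb E(xx^\dagger)^{\otimes q}$. This state commutes with every $U^{\otimes q}$, so each eigenspace contains an irreducible representation of $\mathrm U(d_A)\times\mathrm U(d_B)$. By the hook-content formula, an irreducible representation of $\mathrm U(d)$ with $q$ boxes has dimension at least $(d/q)^q/q!$. The top eigenvalue is therefore at most $C_qD^{-q}$. ∎

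In both proofs below, $U$ and $J_0$ are revealed to the estimator after the measurements.

### B.2 Proof of Theorem 5

*The family.* Put $s=\lfloor r/7\rfloor\ge\nu$. Let $m$ be an integer and $p,\alpha$ positive numbers with
$$s/b\le m\le\min\{d_A,sb\},\qquad p\le\tfrac12,\qquad\alpha^2\le\tfrac12,\qquad pm\ge4s\mu. \tag{15}$$
Fix a subspace $\mathsf A_1\subseteq\mathsf A$ of dimension $m$. Let $K_\star K_\star^\dagger$ be a flat channel from $\mathsf A_1$ to $\mathsf B_1$ with $s$ Kraus operators. Let $V:\mathsf A_1\to\mathsf B_2\otimes\mathbb C^s$ be a Haar isometry, and $K_V$ its $mb\times s$ rearrangement. Define
$$L_V=\sqrt p\,\big(\sqrt{1-\alpha^2}\,K_\star+\alpha K_V\big).$$
The two terms have orthogonal outputs. Hence $\mathrm{Tr}_{\mathsf B}L_VL_V^\dagger=p\Pi_{\mathsf A_1}$ and $L_V^\dagger L_V\ge pm/(4s)\ge\mu$.

Take $J_0$ from Lemma 10 with $R=p\Pi_{\mathsf A_1}$ and $r_0=2\nu$. The channel with Choi matrix $U(J_0+L_VL_V^\dagger)U^\dagger$ has rank at most $6\nu+s\le r$. It lies in $\mathcal C(r,\lambda)$ because $\lambda\le c/r$.

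*Information per experiment.* By (12), the outcome density is
$$f_V(x)=d_B\,x^\dagger J_0x+d_B\|L_V^\dagger x\|^2.$$
Its gradient in $V$ has squared norm at most $4d_B^2p\alpha^2\|L_V^\dagger x\|^2\|\Pi_{\mathsf A_1}x\|^2$. Apply (T1), and then (14) with Hölder exponents $3/2,6,6$. For every $v$ this gives
$$\mathbb E_{U,J_0}\frac{\operatorname{Var}_Vf_V(x)}{\mathbb E_Vf_V(x)}\le\frac{Cd_B^2p\alpha^2}{bs}\cdot\frac{pm}D\cdot\frac m{d_A}\le\frac{Cp^2\alpha^2m^2}{s\,d_A^2}.$$
The outcomes are independent given $(V,U,J_0)$, and relative entropy is at most the $\chi^2$-divergence. Therefore
$$I(V;\text{data}\mid U,J_0)\le\frac{CNp^2\alpha^2m^2}{s\,d_A^2}. \tag{16}$$

*Separation.* By (13), the set $\mathcal G=\{V:\|K_V\|^2\le Cm/s\}$ has probability at least $5/6$. Undo $U$ and use the maximally entangled input on $\mathsf A_1$. The output is the direct sum of a matrix independent of $V$ and $\varrho_V=L_VL_V^\dagger/m$, which has trace $p$.

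For $V,V'\in\mathcal G$, the off-diagonal output block and the inequality $\|Z\|_1\ge\|Z\|_2^2/\|Z\|$ give
$$\|\varrho_V-\varrho_{V'}\|_1\ge\frac{p\alpha}{2m}\|(K_V-K_{V'})K_\star^\dagger\|_1\ge cp\alpha\,\frac{\|V-V'\|_2^2}m. \tag{17}$$
For matrices of trace $p$, the trace norm of the difference is at most $2\sqrt p$ times the Bures distance. The outputs are thus at Bures distance at least $c\sqrt p\,\alpha\|V-V'\|_2^2/m$. The Bures distance between the Choi states is $\sqrt{m/d_A}$ times that between these outputs.

There is a universal $\zeta>0$ such that, for every isometry $V'$,
$$\Pr[\|V-V'\|_2^2\le\zeta m]\le p_0:=\min\{1/16,\,e^{-cmbs}\}.$$
Indeed, for $\zeta\le1$ the event implies $\operatorname{Re}\mathrm{Tr}\,V'^\dagger V\ge m/2$, and (T1) gives the exponential bound. That bound exceeds $1/16$ in only finitely many dimensions. There we shrink $\zeta$, using that Haar measure has no atoms.

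*Fano's inequality.* Let $C_3$ be a large constant. Assume $p\alpha\ge C_3\varepsilon$ for the diamond loss, and $p\alpha^2\ge C_3\varepsilon$ for the two infidelities. For Choi infidelity assume also $m\ge d_A/7$. By (17) and the triangle inequality, all $V\in\mathcal G$ for which a given estimate is accurate lie in one ball of the above form.

The event that $V\in\mathcal G$ and the estimate is accurate has probability at least $1/2$. It has probability at most $p_0$ if $V$ is resampled independently. By data processing, the mutual information is at least $\frac12\log(1/p_0)-\log2\ge c\,mbs$. Together with (16),
$$N\ge c\,\frac{d_A^2d_Br^2}{mp^2\alpha^2}. \tag{18}$$

*Choice of parameters.* We have $s\le d_Ab$, $sb\ge d_A/7$, and $8s\mu\le d_A/7$ when $r\lambda\le1/8$. Hence $m_0=\max\{\lceil s/b\rceil,\lceil8s\mu\rceil\}$ is an admissible value of $m$, and $m_0\le2r(1/k+\mu)$. For small $\varepsilon$, each of the following choices satisfies (15).

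- *Diamond error.* Take $m=m_0$, $p=1/2$ and $\alpha=2C_3\varepsilon$. Then $mp^2\alpha^2\le Cr\varepsilon^2(1/k+\mu)$.
- *Worst-case infidelity.* Take $m=m_0$, $p=\max\{2C_3\varepsilon,4s\mu/m\}$ and $\alpha^2=C_3\varepsilon/p$. Then $mp^2\alpha^2\le Cr\varepsilon(\varepsilon/k+\mu)$.
- *Choi infidelity.* Take $m=\min\{d_A,sb\}$, with the same formulas for $p$ and $\alpha$. Then $mp^2\alpha^2\le Cd_A\varepsilon(\varepsilon+r\lambda)$.

Substituting into (18) gives the three bounds. ∎

### B.3 Proof of Theorem 6

By (3), it suffices to treat worst-case infidelity. We may assume $\lambda\ge\varepsilon/d$, since raising $\lambda$ to $\varepsilon/d$ shrinks the class and leaves both minima unchanged. Suppose that $N$ is at most $\gamma$ times the relevant minimum, for a small constant $\gamma$.

*The family.* Put $p=8\varepsilon$ and $\omega=7\lambda$. Fix a unit vector $e\in\mathsf A$ and a $b$-dimensional subspace $\mathsf A_2\perp e$. Let $\phi\in\mathsf B_1$ be a uniform unit vector, and $W:\mathsf A_2\to\mathsf B_2$ an independent Haar unitary. Define
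$$z=h+y,\qquad h=\sqrt p\;e\otimes\phi,\qquad y=\sqrt\omega\,\operatorname{vec}(W).$$
The marginal $R=\mathrm{Tr}_{\mathsf B}zz^\dagger=p\,ee^\dagger+\omega\Pi_{\mathsf A_2}$ is fixed, and $\lambda d\le\|z\|^2\le C\lambda d$. With $J_0$ from Lemma 10 and $r_0=5$, the channel $U(J_0+zz^\dagger)U^\dagger$ lies in $\mathcal C(10,\lambda)$.

On the input corresponding to $e$, the output is the direct sum of $p\,\phi\phi^\dagger$ and a matrix independent of $(\phi,W)$. If one estimate is accurate on this input for both $\phi$ and $\phi'$, the Bures triangle inequality gives $2p(1-|\phi^\dagger\phi'|)\le8\varepsilon$, that is, $|\phi^\dagger\phi'|\ge1/2$. So any given estimate is accurate only for a set of $\phi$ of measure at most $(3/4)^{b-1}$.

*A reference law.* Let $\mathcal V=(e\otimes\mathsf B_1)\oplus(\mathsf A_2\otimes\mathsf B_2)$, of dimension $b(b+1)$. Put
$$\bar Z=\frac{\|z\|^2}{b(b+1)}\Pi_{\mathcal V},\qquad\Xi_z=zz^\dagger-\bar Z,\qquad q(x)=d\,x^\dagger(J_0+\bar Z)x .$$
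Because the protocol is lifted, $q$ is a probability density for each $\pi_i$. Given $(U,J_0)$, let $Q$ be the resulting product law, let $P_z$ be the true law of the data, and let $P_\phi=\mathbb E_WP_z$. With $\pi=\frac1N\sum_i\pi_i$ and $x=U^\dagger v$, define the self-adjoint map
$$\mathcal T(\Xi)=ND\int\frac{x^\dagger\Xi x}{q(x)}\,xx^\dagger\,d\pi(v).$$

Let $z'$ be the true vector, built from $(\phi,W')$. Let $z$ have the same $\phi$ and an independent $W$. Since $\Xi_z$ and $\Xi_{z'}$ are traceless, $D=d^2$, and $1+t\le e^t$,
$$\mathbb E_{P_{z'}}\frac{dP_\phi}{dQ}=\mathbb E_W\prod_i\Big(1+D\!\int\frac{(x^\dagger\Xi_zx)(x^\dagger\Xi_{z'}x)}{q(x)}\,d\pi_i\Big)\le\mathbb E_W\,e^{\mathrm{Tr}[\Xi_z\mathcal T(\Xi_{z'})]}=:e^\Lambda .$$
We will show that
$$\Lambda\le C\gamma d+C\quad\text{with probability at least }0.9\text{ over }(U,J_0,\phi,W'). \tag{19}$$

Granting (19), Markov's inequality gives $dP_\phi/dQ\le10e^{C\gamma d+C}$ at the observed data, with probability at least $0.8$. Under $Q$, the data are independent of $\phi$. The success probability is therefore at most
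$$0.2+10\,e^{C\gamma d+C}(3/4)^{b-1}.$$
This is below $2/3$ for small $\gamma$ and large $d$, which proves the theorem.

*Proof of (19) for the uniform POVM.* Here $\pi$ and $q$ are invariant under unitaries on $\mathcal V$. By Schur's lemma, there is $\tau\ge0$ with $\mathrm{Tr}[\Xi\,\mathcal T(\Xi')]=\tau\,\mathrm{Tr}[\Xi\Xi']$ for all traceless Hermitian $\Xi,\Xi'$ on $\mathcal V$. Taking $\Xi=\Xi'=\Xi_z$ and using (14) gives $\mathbb E\tau\le CN/D$. Thus, with probability $0.9$, we have $\tau p^2\le C\gamma d$ and $\tau\omega^2\le C\gamma$. Moreover,
$$\mathrm{Tr}[\Xi_z\Xi_{z'}]\le|z^\dagger z'|^2\le2p^2+2\omega^2|\mathrm{Tr}\,W^\dagger W'|^2 .$$
By (T1), $\mathrm{Tr}\,W^\dagger W'$ has bounded subgaussian norm. Hence $\Lambda\le2\tau p^2+\log2$ for small $\gamma$.

*Proof of (19) for arbitrary POVMs.* Put $\varsigma=\lambda/d$, so that $N\varsigma^2\le\gamma d^{-1/2}$. Let
$$\bar\Xi=\mathbb E_W\Xi_z=hh^\dagger-\frac\omega b\,\Pi_{e\otimes\mathsf B_1}-\frac{p-\omega}{b(b+1)}\,\Pi_{\mathcal V},\qquad\text{so that}\quad\|\bar\Xi\|_1\le2(p+\omega).$$
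By (T1), the vector $y$ satisfies the hypothesis of (T2) with this $\varsigma$. For Hermitian $H$ with $\varsigma\|H\|\le c$, it follows that
$$\log\mathbb E_W\,e^{\mathrm{Tr}[(\Xi_z-\bar\Xi)H]}\le C\,\mathsf v(H),\qquad\mathsf v(H):=\varsigma^2\|H\|_2^2+\varsigma\|Hh\|^2. \tag{20}$$

We apply this to $H=\mathcal T(\Xi)$ for $\Xi\in\{\Xi_{z'},\bar\Xi\}$. Both matrices are independent of $(U,J_0)$ and satisfy $\|\Xi\|_1/D\le C\varsigma$. Write $H=N\mathcal E(f)$, where
$$f(x)=\frac{x^\dagger\Xi x}{q(x)},\qquad\mathcal E(f)=D\int f(x)\,xx^\dagger\,d\pi.$$
Since the protocol is lifted, the positive map $\mathcal E$ is unital. Kadison's inequality gives $\mathcal E(f)^2\le\mathcal E(f^2)$, and Jensen's inequality in an eigenbasis of $\mathcal E(f)$ gives $\mathrm{Tr}\,\mathcal E(f)^4\le D\int f^4d\pi$.

Now use $q\ge d\,x^\dagger J_0x$, Hölder's inequality and (14). The negative moment of order $9/2$ is available because $r_0=5$ and $b\ge5$. Since $p\le8\varsigma D$, we obtain
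$$\mathbb E(\varsigma\|H\|)^4\le CD(N\varsigma^2)^4\le C\gamma^4,\qquad\mathbb E\,\mathsf v(H)\le C(N\varsigma^2)^2\,(D+p/\varsigma)\le C\gamma^2d .$$
For small $\gamma$, with probability $0.99$, both choices of $H$ therefore satisfy $\varsigma\|H\|\le c$ and $\mathsf v(H)\le C\gamma^2d$.

Finally, self-adjointness of $\mathcal T$ gives
$$\mathrm{Tr}[\Xi_z\mathcal T(\Xi_{z'})]=\mathrm{Tr}[(\Xi_z-\bar\Xi)\mathcal T(\Xi_{z'})]+\mathrm{Tr}[(\Xi_{z'}-\bar\Xi)\mathcal T(\bar\Xi)]+\mathrm{Tr}[\bar\Xi\,\mathcal T(\bar\Xi)].$$
Only the first term depends on $W$, and by (20) it contributes at most $C\gamma^2d$ to $\Lambda$. By (20) for $W'$ and Markov's inequality, the second term is at most $C\gamma^2d+5$, except with probability $0.01$. The third term is nonnegative, and by (14) its mean is at most $CN(p+\omega)^2/D\le C\gamma d$. It is therefore at most $100C\gamma d$, except with probability $0.01$. This proves (19). ∎
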